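\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[inline]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ghat}{\hat{\mathbf{g}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Bound-Optimal Policy for Adaptive Fastest-$k$ Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed stochastic gradient descent (SGD) in which a master updates its model once $k$ of its $n$ workers have responded. A small $k$ shortens the iterations, while a large $k$ lowers the error floor. Kas Hanna, Bitar, Parag, Dasari and El Rouayheb found the times at which $k$ should be raised in order to optimize a bound on the error. We give a shorter proof of their theorem. We follow the speed at which the bound falls. Each value of $k$ then corresponds to a straight line, and each switch to the crossing of two lines. The same linear identity shows that the policy minimizes the bound at every instant among all policies, whereas the original argument compares only the rates of consecutive values of $k$. It also shows exactly when the published formula defines a schedule, and which values of $k$ to skip when it does not.
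\end{abstract}

\section{Introduction}
A master wishes to minimize a loss function $F(\bw)$, $\bw\in\R^d$, with the help of $n$ workers. Worker~$i$ stores a block $S_i$ of $s$ data vectors. At iteration $j$ it receives the model $\bw_j$ and computes the average gradient $\nabla F(S_i,\bw_j)$ over its block. To avoid waiting for stragglers, the master uses only the set $R_j$ of the first $k$ workers to respond, and sets
\begin{equation}
\bw_{j+1}=\bw_j-\eta\,\ghat_j,\qquad \ghat_j\triangleq\frac1k\sum_{i\in R_j}\nabla F(S_i,\bw_j),
\end{equation}
where the step size $\eta$ is fixed. This method is known as \emph{fastest-$k$ SGD}.

Far from the optimum, a noisy gradient is good enough and short iterations pay off. Near the optimum, the noise limits the accuracy and more responses are needed. It is therefore natural to increase $k$ over time. The main theorem of Kas Hanna \emph{et al.}~\cite[Theorem~1]{KH22}, announced in~\cite{KH20}, says when to do so in order to optimize a bound on the error as a function of the wall-clock time. Our goal is to prove this theorem as simply as possible.

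\subsection{Related work}
\subsubsection{Distributed SGD}
The closest works are~\cite{KH22} and~\cite{Egger}, which contain the only derivations of the switching times that we know. The proof in~\cite[Section~VI-B]{KH22} writes the bound and its derivative explicitly in two consecutive stages. It substitutes the final value of the first stage into the rate of the second, and solves an inequality that has the unknown exponential on both sides. In~\cite[Theorem~2]{Egger}, Egger, Kas Hanna and Bitar extend the formula to variable computation loads, and report that their proof takes similar steps. In the proof of their Theorem~3, they substitute the formula back into the bound and find that the rate just after a switch does not depend on the past. Up to a constant factor, that rate is the number $v_k$ below. They deduce it from the switching times, and we deduce the switching times from it.

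Fastest-$k$ SGD with constant $k$ is studied in~\cite{Chen,Dutta18}, and another rule for increasing $k$ is given in~\cite{Dutta20}. The algorithm of~\cite{Xu} chooses $k$ greedily, by maximizing an estimate of the loss decrease per unit of time.

\subsubsection{Single-node SGD}
Increasing $k$ is analogous to increasing the batch size. Batch size schedules are treated as optimal control problems, for other models of the error, in~\cite{An,Perko,Wang}. We use no theorem of control theory, but we borrow two classical ideas. Placing a switch where the derivatives match is in the spirit of the smooth fit principle of optimal stopping~\cite{Peskir}. Comparing two trajectories through an integrating factor is the usual argument for Gronwall's inequality.

\subsection{Our contributions}
Our proof rests on the fact that, for each $k$, the bound is an affine function of its own speed. Subtracting two of these affine functions gives one identity, and the switching times are read off from it in a few lines. This replaces the whole derivation in~\cite{KH22}, which takes ten displayed equations. Two further paragraphs show that the policy is optimal at all times against all competitors, including those that skip or decrease $k$. This is the stated aim in~\cite{KH22}, but only the comparison of $k$ with $k+1$ is carried out there.

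The theorem of~\cite{KH22} presupposes that its formula returns times in nondecreasing order. We show that this can fail, determine when it holds, and give the optimal policy in all remaining cases. No result of~\cite{KH22} is used. For completeness, we also reprove the lemma that motivates the bound.

\section{Preliminaries}
The response times $X_1,\dots,X_n$ of the workers are \emph{iid}, nonnegative and nonconstant, with finite mean. They are drawn afresh at each iteration, and ties are broken uniformly at random. An iteration lasts for the $k^{th}$ order statistic $X_{(k)}$, whose mean and variance are denoted by $\mu_k$ and $\sigma_k^2$. We have $0<\mu_1<\dots<\mu_n$, because each of the events $X_{(1)}>0$ and $X_{(k)}<X_{(k+1)}$ has positive probability.

Let $L$, $c$ and $\sigma^2$ be the positive smoothness, strong convexity and gradient variance constants, with $0<\eta c<1$, and let $F^\star$ be the minimum of $F$. We define the initial error, the error floors and the time constants by
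\begin{equation}
e_0\triangleq F(\bw_0)-F^\star,\qquad
b_k\triangleq\frac{\eta L\sigma^2}{2cks},\qquad
\tau_k\triangleq\frac{\mu_k}{-\ln(1-\eta c)}.
\end{equation}
Thus $b_k$ is strictly decreasing in $k$, and $\tau_k$ is positive and strictly increasing. The following result is standard.

\begin{proposition}[Error after $j$ iterations {\cite[Theorem~4.6]{Bottou}}, \cite{Dutta18}]
\label{prop:iter}
Under the conditions listed in the Appendix, fastest-$k$ SGD satisfies
\begin{equation*}
\E\left[F(\bw_j)-F^\star\right]\leq b_k+(1-\eta c)^j\,(e_0-b_k).
\end{equation*}
\end{proposition}

\section{Theoretical Analysis}
We state the results here and prove them in Section~\ref{sec:proofs}. The first is~\cite[Lemma~1]{KH22}, with its conditions on $e_0$ and $t$ made explicit. It explains where the bound comes from, and it is not used in the proof of the theorem.

\begin{lemma}[Error after time $t$]
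\label{lem:time}
Assume the conditions of Proposition~\ref{prop:iter}, and let $e_0\geq b_k$, $\sigma_k^2<\infty$, $0<\epsilon<1$ and $t\geq4\mu_k/\epsilon$. Let $J(t)$ count the iterations finished by time $t$. With probability at least $1-2\sigma_k^2/(\epsilon^2t\mu_k)$,
\begin{equation*}
\E\left[F(\bw_{J(t)})-F^\star\mid J(t)\right]\leq b_k+(e_0-b_k)\exp\left(-(1-\epsilon)t/\tau_k\right).
\end{equation*}
\end{lemma}

As in~\cite{KH22}, we optimize the function obtained by dropping $\epsilon$ and restarting this estimate at each change of $k$. A \emph{policy} divides $[0,\infty)$ into stages $[t',t'')$, finitely many in any bounded interval, and uses one value $k\in\{1,\dots,n\}$ in each stage. Its \emph{bound} is the continuous function $e$ with $e(0)=e_0$ and
\begin{equation}
\label{eq:bound}
e(t)=b_k+\left(e(t')-b_k\right)\exp\left(-(t-t')/\tau_k\right),\qquad t'\leq t<t''.
\end{equation}
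A policy is \emph{bound-optimal} if its bound is at most that of every other policy at every time $t\geq0$.

We call $v\triangleq-de/dt$ the \emph{speed}. By~\eqref{eq:bound}, within a stage that uses $k$ the speed is proportional to $\exp(-t/\tau_k)$, and
\begin{equation}
\label{eq:line}
e=b_k+\tau_k v.
\end{equation}

\begin{theorem}[Bound-optimal policy, cf.\ {\cite[Theorem~1]{KH22}}]
\label{thm:main}
Let the master wait for $k$ workers during $[t_{k-1},t_k)$, where the times $0=t_0\leq t_1\leq\dots\leq t_{n-1}<t_n=\infty$ satisfy, for $k=1,\dots,n-1$,
\begin{multline}
\label{eq:times}
t_k=t_{k-1}+\frac{\mu_k}{-\ln(1-\eta c)}\Big[\ln(\mu_{k+1}-\mu_k)-\ln\left(\eta L\sigma^2\mu_k\right)\\
+\ln\left(2ck(k+1)s\,e(t_{k-1})-\eta L(k+1)\sigma^2\right)\Big].
\end{multline}
Then:
\begin{enumerate}[label=(\roman*)]
\item for each $k<n$, $t_k$ is the first time from $t_{k-1}$ onward at which the bound would fall at least as fast with $k+1$ workers as with $k$;
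\item this policy is bound-optimal, and it is the only bound-optimal policy.
\end{enumerate}
\end{theorem}

Part~(i) is what the proof in~\cite{KH22} establishes. The statement there writes $F(\bw_{t_{k-1}})-F^\star$ where its proof, like~\eqref{eq:times}, has $e(t_{k-1})$. Our proof of (i) concerns a single stage, so it applies equally if the bound is restarted from the observed error.

The proof also solves the recursion~\eqref{eq:times}.

\begin{corollary}[Stage lengths]
\label{cor:lengths}
The recursion~\eqref{eq:times} defines nondecreasing times if and only if $e_0\geq b_1+\frac{b_1\mu_1}{2(\mu_2-\mu_1)}$ and $k(k+1)(\mu_{k+1}-\mu_k)$ is nondecreasing in $k$. For $2\leq k\leq n-1$, provided that $t_0\leq\dots\leq t_{k-1}$, it gives
\begin{equation}
\label{eq:lengths}
t_k-t_{k-1}=\tau_k\ln\frac{(k+1)(\mu_{k+1}-\mu_k)}{(k-1)(\mu_k-\mu_{k-1})}.
\end{equation}
\end{corollary}

\begin{example}[Exponential response times]
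If the $X_i$ are exponential with rate $\lambda$, then $\mu_1=1/(\lambda n)$ and $\mu_{k+1}-\mu_k=1/(\lambda(n-k))$. Theorem~\ref{thm:main} therefore applies whenever $e_0\geq\frac{3n-1}{2n}\,b_1$, and
\begin{equation*}
t_k-t_{k-1}=\tau_k\ln\frac{(k+1)(n-k+1)}{(k-1)(n-k)},\qquad 2\leq k\leq n-1.
\end{equation*}
Only the length of the first stage depends on $L$, $\sigma^2$ or $F^\star$.
\end{example}

\begin{example}[A stage of negative length]
\label{ex:skip}
Let $n=3$, and let $X_i$ equal $1$ with probability $0.1$ and $2$ otherwise. Then $(\mu_1,\mu_2,\mu_3)=(1.729,\,1.972,\,1.999)$. Whenever $t_1\geq0$, equation~\eqref{eq:lengths} gives $t_2-t_1=-\tau_2\ln3<0$. So~\eqref{eq:times} describes no schedule, whatever the initial error.
\end{example}

The ordering of the times thus cannot be omitted from Theorem~\ref{thm:main}. The next result covers all parameters.

\begin{proposition}[Bound-optimal policy in general]
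\label{prop:general}
There is always exactly one bound-optimal policy. If $e_0\leq b_n$, it uses $k=n$ throughout. Otherwise, let $\phi(u)\triangleq\min_k(b_k+\tau_ku)$ and define $u_0>0$ by $\phi(u_0)=e_0$. Cut $[0,u_0]$ at the corners of $\phi$, so that $u_0>u_1>\dots>u_r=0$ and $\phi(u)=b_{k_i}+\tau_{k_i}u$ on $[u_i,u_{i-1}]$. The policy uses $k_i$ for a time $\tau_{k_i}\ln(u_{i-1}/u_i)$, for $i=1,\dots,r-1$ in turn, and then uses $k_r=n$ forever.
\end{proposition}

Whenever this policy passes from $k$ to $k+1$, the switch obeys~\eqref{eq:times}, with $t_{k-1}$ read as the start of the stage. In Example~\ref{ex:skip}, it never uses $k=2$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:time}}
By symmetry among the workers, the sets $R_j$ are independent of the durations of the iterations. So Proposition~\ref{prop:iter} holds conditionally on $J(t)$, with $j=J(t)$, and the claimed inequality holds whenever $J(t)\geq N\triangleq\lceil(1-\epsilon)t/\mu_k\rceil$. The total duration $T$ of the first $N$ iterations has variance $N\sigma_k^2$ and mean $N\mu_k\leq(1-\epsilon)t+\mu_k\leq t-3\epsilon t/4$. As in~\cite{KH22}, we conclude with Chebyshev's inequality:
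\begin{equation*}
\Pr\{J(t)<N\}=\Pr\{T>t\}\leq\frac{N\sigma_k^2}{(3\epsilon t/4)^2}\leq\frac{2\sigma_k^2}{\epsilon^2t\mu_k}.
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $v_k\triangleq(b_k-b_{k+1})/(\tau_{k+1}-\tau_k)>0$, so that for every $u\in\R$,
\begin{equation}
\label{eq:key}
(b_{k+1}+\tau_{k+1}u)-(b_k+\tau_ku)=(\tau_{k+1}-\tau_k)(u-v_k).
\end{equation}

\emph{Part (i).} The bound does not jump at a switch. Hence, by~\eqref{eq:line} and~\eqref{eq:key}, passing from $k$ to $k+1$ lowers the speed if $v>v_k$ and leaves it unchanged if $v=v_k$. In stage $k$ the speed starts at $(e(t_{k-1})-b_k)/\tau_k$ and decays like $\exp(-t/\tau_k)$, so it reaches $v_k$ after a time
\begin{equation}
\label{eq:wait}
\tau_k\ln\frac{e(t_{k-1})-b_k}{\tau_kv_k}
=\tau_k\ln\frac{(\mu_{k+1}-\mu_k)\left(e(t_{k-1})-b_k\right)}{\mu_k\,(b_k-b_{k+1})}.
\end{equation}
Multiplying the numerator and the denominator by $2ck(k+1)s$ shows that this is $t_k-t_{k-1}$ in~\eqref{eq:times}.

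\emph{Part (ii).} We have just seen that no switch changes the speed. So $v$ is continuous and strictly decreasing, with $v(t_i)=v_i$. At $u=v(t)$, the difference~\eqref{eq:key} with index $i$ therefore has the sign of $t_i-t$. For $t_{k-1}<t<t_k$, this means that $b_\ell+\tau_\ell v(t)$ strictly decreases in $\ell$ up to $\ell=k$, where it equals $e(t)$, and strictly increases afterwards. That is,
\begin{equation}
\label{eq:cert}
e+\tau_\ell\,\frac{de}{dt}\leq b_\ell\quad\text{for all $\ell$, with equality only for the value in use.}
\end{equation}

Let $\tilde e$ be the bound of any policy. In a stage where that policy uses $\ell$, we have $\tilde e+\tau_\ell\,d\tilde e/dt=b_\ell$ by~\eqref{eq:line}. Subtracting~\eqref{eq:cert} shows that $(\tilde e-e)\exp(t/\tau_\ell)$ is nondecreasing in this stage, and strictly increasing wherever the two policies differ. Since $\tilde e(0)=e(0)$, it follows stage by stage that $\tilde e\geq e$ at all times, with strict inequality once the policies have differed. \hfill$\square$

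\subsection{Proof of Corollary~\ref{cor:lengths}}
By~\eqref{eq:wait}, $t_1$ is defined and nonnegative exactly when $e_0\geq b_1+\tau_1v_1$, which is the stated condition on $e_0$. If $k\geq2$ and $t_0\leq\dots\leq t_{k-1}$, then stage $k$ starts at speed $v_{k-1}$, so~\eqref{eq:wait} equals $\tau_k\ln(v_{k-1}/v_k)$. Finally, $1/v_k$ is a positive constant times $k(k+1)(\mu_{k+1}-\mu_k)$. This gives~\eqref{eq:lengths} and, by induction on $k$, the criterion. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:general}}
By the last paragraph of the proof of Theorem~\ref{thm:main}, it suffices to check~\eqref{eq:cert} in the interior of each stage. If $e_0\leq b_n$, then $v\leq0$, so $e=b_n+\tau_nv<b_\ell+\tau_\ell v$ for all $\ell<n$, as required.

Otherwise, suppose that the $i^{th}$ stage starts with $e=\phi(u_{i-1})$, as the first one does. By~\eqref{eq:line}, its speed starts at $u_{i-1}$. By the choice of its length, the speed decays to $u_i$. Thus $e=\phi(v)$ throughout the stage, and the next stage, if there is one, starts with $e=\phi(u_i)$. The lines have distinct slopes, so only $k_i$ attains the minimum in $\phi(v)$ for $u_i<v<u_{i-1}$. This is~\eqref{eq:cert}.

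If $k_i=k$ and $k_{i+1}=k+1$, then $u_i=v_k$ by~\eqref{eq:key}, so the length of the stage is again~\eqref{eq:wait}. In Example~\ref{ex:skip}, the line $k=2$ could be minimal only for $v_2\leq u\leq v_1$, whereas $v_2=3v_1$. \hfill$\square$

\section{Conclusion}
We revisited the switching times of adaptive fastest-$k$ SGD. Written in terms of its speed, the bound moves along a straight line in each stage, and the optimal policy stays on the lowest line. One linear identity then yields \begin{enumerate*}[label=(\roman*)] \item the formula of~\cite{KH22}; \item its optimality among all policies; and \item its exact range of validity. \end{enumerate*} As in~\cite{KH22}, optimality refers to the idealized bound~\eqref{eq:bound}. We make no claim that the policy minimizes the actual error of SGD, and measuring the gap between the two is a natural direction for further work.

\appendix
\noindent Proposition~\ref{prop:iter}, and hence Lemma~\ref{lem:time}, assumes the following.
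\begin{enumerate}
\item The function $F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\item The function $F$ is $c$-strongly convex.
\item Conditionally on the past, the gradient estimate satisfies, for some constant $M_G\geq0$,
\begin{equation*}
\E[\ghat_j]=\nabla F(\bw_j),\qquad
\E\norm{\ghat_j-\nabla F(\bw_j)}_2^2\leq\frac{\sigma^2+M_G\norm{\nabla F(\bw_j)}_2^2}{ks}.
\end{equation*}
\item The step size satisfies $0<\eta\leq1/\left[2L\left(1+M_G/(ks)\right)\right]$.
\end{enumerate}

\end{document}
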